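\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Err}{\mathrm{Err}}

\title{Full Conformal Prediction without Symmetry:\\ Coverage from Inexact Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Does a full conformal prediction set keep its coverage when the model is only approximately fitted? The classical proof needs a fit that treats the test point like any other observation, which warm starts and label grids do not. We show that this can destroy coverage at any optimization tolerance. We then prove that symmetry can be replaced by optimality. If the objective is tilted in favor of the test points, all its approximate minimizers are valid at once, for any model class, convex or not, and without any stability assumption. A slack proportional to the optimization error gives coverage $1-\alpha$ in finite samples. For a batch of $m$ test points, an error $o(m)$ in the summed objective suffices asymptotically, and this order is sharp. For bounded scores, the realized error rate obeys a high-probability bound with no complexity term. When the loss is Lipschitz, the tilted objective does not involve the unknown labels, so two inexact fits give valid intervals for the whole batch without data splitting.
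\end{abstract}

\section{Introduction}

Full conformal prediction \cite{VGS} turns a regression method into a prediction set with finite-sample coverage. It assumes only exchangeability, and it uses every observation both to fit and to calibrate. In return, the model must be refitted for every test input and every candidate label, by a procedure that does not know which observation is the test point.

Efficient implementations conflict with this last requirement. They start from the fit on the training data, stop at a tolerance, and reuse one solution for many candidates. Ndiaye and Takeuchi \cite{NT} made this approach systematic for convex empirical risk minimization. They cover the candidate labels with $O(1/\sqrt\epsilon)$ solutions of accuracy $\epsilon$, state that the resulting set is valid for every $\epsilon$, and observe in experiments that high accuracy brings little. However, their coverage proof assumes that the approximate solution is permutation invariant, and their homotopy does not have this property.

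This leaves a basic question. Can a bound on the optimization error certify coverage by itself, whatever the solver and whatever the model? If so, how small must the error be?

\paragraph{Contributions.}
For the usual objective the answer to the first question is no. It becomes yes once the objective favors the test points.
\begin{itemize}
\item The approximate homotopy set can have coverage arbitrarily close to zero at any tolerance. A symmetric version would need $\Omega(\sqrt{n/\epsilon})$ pieces (Proposition~\ref{prop:fail}).
\item Our main result, Theorem~\ref{thm:main}, gives coverage for all approximate minimizers of a tilted objective. It assumes no convexity, smoothness, stability or bound on model complexity. It also identifies the accuracy needed for $m$ test points as $\epsilon=o(m)$. When $m$ is proportional to $n$, it is enough that the \emph{average} objective be minimized up to $o(1)$.
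\item For any Lipschitz loss, two fits give valid intervals for an entire test batch, with no search over labels (Corollary~\ref{cor:two}). For regularized robust regression, we show that they are asymptotically as tight as exact full conformal prediction, even in dimension proportional to $n$ (Proposition~\ref{prop:tight}).
\item A random shift of the grid and a change of one index make the homotopy set valid at every step size, also for nonconvex models (Theorem~\ref{thm:grid}).
\end{itemize}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and $N=n+m$. The observations $(x_i,y_i)_{i\in[N]}$ are exchangeable. The first $n$ form the training set, and $T=\{n+1,\dots,N\}$ indexes the test points. Given scores $R_i(\beta)$, we denote by $Q_k(\beta)$ the $k$-th smallest \emph{training} score, with $Q_k=-\infty$ for $k\le0$ and $Q_k=+\infty$ for $k>n$. We put $k_\alpha=\lceil(1-\alpha)(n+1)\rceil$ and only consider levels with $k_\alpha\le n$. An $\epsilon$-solution is a point whose objective value is within $\epsilon$ of the infimum. The events in our statements are assumed measurable.

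\section{Background and Problem Setup}

Let $\{f_\beta:\beta\in\Theta\}$ be any class of predictors. Regularized empirical risk minimization has the objective
\begin{equation}\label{eq:erm}
P_{\mathrm{tr}}(\beta)=\sum_{i=1}^n\ell\big(y_i-f_\beta(x_i)\big)+\lambda\Omega(\beta),
\end{equation}
where $\lambda>0$, and $\ell$ and $\Omega$ are bounded below. Constraints are encoded by $\Omega=+\infty$. The objective is a sum, and all optimization errors are measured on this scale.

\paragraph{Examples.}
Convex instances include ridge regression, the Lasso, and Huber or quantile regression. Nonconvex instances include best subset selection, regression trees and neural networks.

\subsection{Conformal Prediction}

Take $m=1$. For a candidate label $z$, let $\hat\beta(z)$ minimize
\[
P_z(\beta)=P_{\mathrm{tr}}(\beta)+\ell\big(z-f_\beta(x_{n+1})\big).
\]
The full conformal set retains $z$ if the score of $(x_{n+1},z)$ under $\hat\beta(z)$ is at most $Q_{k_\alpha}(\hat\beta(z))$. If $\hat\beta(z)$ is a symmetric function of the $n+1$ observations, the scores at the true label are exchangeable, and the coverage is at least $1-\alpha$.

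\paragraph{Existing Approaches.}
Exact algorithms are known for special estimators, such as ridge regression \cite{NMV} and the Lasso \cite{Lei}. Rounding \emph{all} labels to a grid \cite{CCB} keeps the symmetry, but it alters the training data and still needs a symmetric solver. The same need for a fresh treatment of each test point arises in \cite{BCRT23}, where an asymmetric algorithm is made valid by randomly swapping the test point with a training point.

A second line of work shows that the computed scores are close to those of a symmetric fit. It relies on convexity and smoothness \cite[Section 4.2]{NT}, \cite{RCL}, or on algorithmic stability \cite{Ndiaye,LZ,Amann}. The tournament correction \cite{BZB} gives guarantees for general approximations. It extends leave-one-out methods such as the jackknife+ \cite{BCRT21}, which uses $n$ fits and guarantees $1-2\alpha$, and it too appeals to stability to sharpen its guarantee. Finally, full conformal prediction has in general no high-probability guarantee over the training sample \cite{BB}, although stability restores one \cite{LB}.

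\subsection{The Symmetry Obstacle}

In \cite[Section 4.1]{NT}, models are fitted at knots $z_l$ spaced by order $\sqrt\epsilon$. Let $\mu_l$ be the prediction at $x_{n+1}$ and $q_l$ the quantile of the absolute residuals for the knot $z_l$. The proposed set is
\begin{equation}\label{eq:old}
\bigcup_l\ [z_l,z_{l+1}]\cap[\mu_l-q_l,\ \mu_l+q_l].
\end{equation}

\begin{proposition}\label{prop:fail}
Let $x_1,\dots,x_{n+1}$ be the canonical basis of $\R^{n+1}$ in random order, with independent labels uniform on $[0,1]$. Consider ridge regression, with $\ell(r)=r^2/2$, $\Omega=\|\cdot\|_2^2/2$ and absolute residual scores.
\begin{enumerate}
\item[(i)] If each candidate is scored with the exact solution at one of $K$ deterministic knots, the coverage is at most $2\lambda K$.
\item[(ii)] Let $\lambda=1$. Suppose that a permutation invariant solver always returns an $\epsilon$-solution of $P_z$, and takes at most $K$ values as $z$ ranges over $[0,1]$. Then $K\ge\sqrt{(n+1)/(48\epsilon)}$.
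\end{enumerate}
\end{proposition}

On this design, the homotopy of \cite{NT} with exact solutions at the knots starts at $0$ and uses $O(1+1/\sqrt\epsilon)$ deterministic knots, whatever $\lambda$. For fixed $n$ and $\epsilon$, the coverage of \eqref{eq:old} therefore tends to zero with $\lambda$. So the coverage proposition of \cite[Section 4.1]{NT} does not hold for this set. By (ii), the invariance used in its proof cannot be arranged with a number of pieces independent of $n$. The enlarged set of \cite[Section 4.2]{NT} is not affected by this example.

\section{Tilted Objectives}

Let $P(\beta)\in\R\cup\{+\infty\}$ be any objective that depends symmetrically on the $N$ observations, and let $R_i(\beta)=\psi(x_i,y_i,\beta)$ be any real score. Fix $\tau>0$ and a function $\phi$ such that
\begin{equation}\label{eq:slope}
\phi(r)-\phi(r')\ge\tau(r-r')\qquad\text{for all possible scores } r\ge r'.
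\end{equation}
The \emph{tilted objective} and its optimization error are
\begin{equation}\label{eq:tilt}
\Psi(\beta)=P(\beta)+\sum_{a\in T}\phi\big(R_a(\beta)\big),\qquad \cE(\beta)=\Psi(\beta)-\inf\Psi ,
\end{equation}
where we assume that $\inf\Psi$ is finite. Both are defined at the true test labels. Section~\ref{sec:practice} shows how to use them without knowing these labels. For a slack $\gamma>0$, the error rate of a model on the batch is
\[
\Err(\beta)=\frac1m\,\#\big\{a\in T:\ R_a(\beta)>Q_{k_\alpha}(\beta)+\gamma\big\}.
\]
Note that $Q_{k_\alpha}(\beta)$ is computed from in-sample scores.

\begin{theorem}\label{thm:main}
The following statements hold for every exchangeable distribution and every model class.
\begin{enumerate}
\item[(a)] For each $a\in T$,
\[
\PP\Big(R_a(\beta)\le Q_{k_\alpha}(\beta)+\frac{\cE(\beta)}{\tau}\ \text{ for all }\beta\in\Theta\Big)\ge1-\alpha .
\]
\item[(b)] Let $m\le n$. If $\beta$ is the output of any procedure with $\E\,\cE(\beta)\le\epsilon$, then
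\[
\E\,\Err(\beta)\le\alpha+9\sqrt{\frac{\epsilon}{\tau\gamma m}} .
\]
\item[(c)] Let $m\le n$, and suppose that $|\phi(R_i(\beta))-\phi(R_j(\beta))|\le B$ for all $i,j$ whenever $P(\beta)<\infty$. For $\delta\in(0,1)$, with probability at least $1-\delta$, every $\epsilon$-solution $\beta$ of \eqref{eq:tilt} satisfies
\[
\Err(\beta)\le\alpha+\zeta,\qquad
\zeta=\frac1m+\frac{18}{\tau\gamma}\left(\frac{\epsilon}{m}+3B\sqrt{\frac{\log(m/\delta)}{m}}\right).
\]
\end{enumerate}
\end{theorem}

Since (a) and (c) hold for all models at once, the solver may be warm started, may know which points are test points, and may be stopped after inspecting the prediction set.

\paragraph{Idea of the Proof.}
Take $m=1$, and let $w_i$ be the optimal value that \eqref{eq:tilt} would have if observation $i$ were the test point. The $w_i$ are exchangeable. Suppose that a minimizer for the test point $a$ gives a smaller score to the training point $j$. The same model then achieves a smaller value in the problem of $j$, so $w_j<w_a$. Hence the rank of the test score is at most the rank of $w_a$. The other $n$ problems never have to be solved.

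For (b) and (c), we add to $\Psi$ a penalty that rewards large error rates, and keep it small enough that this exchange argument still applies. The minimizer of the penalized problem is then valid, and it is nearly as unfavorable as the worst $\epsilon$-solution of the original problem. All proofs are in the appendix.

\paragraph{Lower Bound.}
Let the inputs be distinct and the labels zero. Let the class contain all functions with values $\pm h/2$, and take an even loss, so that the empirical risk $P$ is constant. Use the scores $R_i=y_i-f_\beta(x_i)$ and $\phi(r)=\tau r$. The model with test scores $h/2$ and training scores $-h/2$ has $\cE=\tau hm$, and every test score exceeds the quantile by $h$. This has three consequences.
\begin{itemize}
\item With $m=1$, the slack $\cE/\tau$ in (a) cannot be reduced by any constant factor.
\item An $\epsilon$-solution can have $\Err=1$ as soon as $\epsilon>\tau\gamma m$. So $\tau\gamma m$ is the exact order of the admissible error.
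\item Without the tilt, that is, for $\tau=0$, an \emph{exact} minimizer can fail by an arbitrary amount.
\end{itemize}

\paragraph{Measuring the Optimization Error.}
Any lower bound on $\inf\Psi$ bounds $\cE$, so a duality gap or a branch-and-bound gap certifies coverage. Global optimality is not essential. Given a solver with a fixed seed, we may set $P=+\infty$ outside the set of its outputs on the $N!$ orderings of the sample, since this set is symmetric. Theorem~\ref{thm:main} then holds with $\cE$ measured against these outputs only. For a local nonconvex solver, a bound on this smaller error is an assumption rather than a certificate.

\paragraph{Related Works on Tilting.}
Adding a prediction to the training objective is used in \cite{KM} to estimate asymptotic variances. For quantile regression, \cite{GCC} obtain a conservative conformal set by imputing an extreme value for the test point. This is the closest precedent of Corollary~\ref{cor:two}; it handles one test point and rests on convex duality. Our exchange argument is a revealed preference inequality, as in \cite{Rochet}. Locating near-minimizers by comparing two concentrated optimal values is familiar from high-dimensional statistics \cite{TOH}. To our knowledge, these ideas have not been used to replace symmetry in conformal prediction.

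\section{Practical Computation of Prediction Sets}\label{sec:practice}

The most direct use of Theorem~\ref{thm:main} takes $m=1$, the loss as the score, and $\phi(r)=\tau r$. For each candidate $z$, we give $(x_{n+1},z)$ the weight $1+\tau$ instead of $1$, and compute any $\beta(z)$ with a certified error $\mathrm{Gap}_z$. By (a),
\[
\big\{z:\ \ell\big(z-f_{\beta(z)}(x_{n+1})\big)\le Q_{k_\alpha}(\beta(z))+\mathrm{Gap}_z/\tau\big\}
\]
has coverage at least $1-\alpha$. This validates any approximate path of the reweighted problem, and it extends verbatim to other losses and label spaces. We now give two constructions that go further.

\subsection{Two Fits for a Whole Test Batch}

Suppose that $\ell$ is $c$-Lipschitz on an interval containing all possible residuals. This covers the absolute, pinball, Huber and log-cosh losses, and the squared loss with bounded labels and predictions. Put $t=c+\tau$ and
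\begin{equation}\label{eq:two}
\Psi^\pm(\beta)=P_{\mathrm{tr}}(\beta)\mp t\Big(\sum_{a\in T}f_\beta(x_a)-\frac mN\sum_{i=1}^Nf_\beta(x_i)\Big).
\end{equation}
We assume that these objectives are bounded below. They contain no test label, yet they are tilted objectives. Indeed, with $R_i=y_i-f_\beta(x_i)$,
\[
\Psi^+(\beta)+t\sum_{a\in T}y_a
=\underbrace{\sum_{i=1}^N\ell(R_i)+\lambda\Omega(\beta)+\frac{tm}N\sum_{i=1}^Nf_\beta(x_i)}_{\text{symmetric}}
+\sum_{a\in T}\big(tR_a-\ell(R_a)\big).
\]
The function $\phi(r)=tr-\ell(r)$ satisfies \eqref{eq:slope}, and the unknown constant on the left does not change $\cE$. The same holds for $\Psi^-$ with $R_i=f_\beta(x_i)-y_i$ and $\phi(r)=tr-\ell(-r)$.

\begin{algorithm}[t]
\caption{Prediction intervals from two tilted fits}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $(x_i,y_i)_{i\in[n]}$, $(x_a)_{a\in T}$, $\alpha$, $\tau$, $\epsilon$, $\gamma$
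\STATE Compute $\epsilon$-solutions $\beta^+$ and $\beta^-$ of $\Psi^+$ and $\Psi^-$, with any solver
\STATE $q^+\leftarrow$ the $k_{\alpha/2}$-th smallest of $y_i-f_{\beta^+}(x_i)$, $i\in[n]$
\STATE $q^-\leftarrow$ the $k_{\alpha/2}$-th smallest of $f_{\beta^-}(x_i)-y_i$, $i\in[n]$
\STATE {\bfseries Return:} $[L_a,U_a]=[f_{\beta^-}(x_a)-q^--\gamma,\ f_{\beta^+}(x_a)+q^++\gamma]$ for all $a\in T$
\end{algorithmic}
\end{algorithm}

Applying Theorem~\ref{thm:main} to each side at level $\alpha/2$ gives the following guarantees.

\begin{corollary}\label{cor:two}
For every model class, Algorithm~\ref{alg} has these properties.
\begin{enumerate}
\item[(a)] If $\gamma\ge\epsilon/\tau$, then $\PP(y_a\in[L_a,U_a])\ge1-\alpha$ for each $a\in T$.
\item[(b)] If $m\le n$, the expected fraction of missed labels is at most $\alpha+18\sqrt{\epsilon/(\tau\gamma m)}$.
\item[(c)] If moreover labels and predictions lie in $[0,1]$, then with probability at least $1-2\delta$ the fraction of missed labels is at most $\alpha+2\zeta$, where $B=4t$.
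\end{enumerate}
\end{corollary}

\paragraph{Tightness.}
Model complexity appears in the width of the intervals. The tilt pushes the two fits apart at the test inputs, and it succeeds to the extent that the class can overfit. For robust regression, this is asymptotically no more than full conformal prediction pays. We state the result for $U_a$; the lower endpoint is analogous.

Use the scores $R_i=y_i-x_i^\top\beta$, and let $\hat\beta_a$ be the exact, untilted fit on the training set together with $(x_a,y_a)$. With $k=k_{\alpha/2}$, exact one-sided full conformal prediction rejects $y_a$ when $R_a(\hat\beta_a)>Q_k(\hat\beta_a)$.

\begin{proposition}\label{prop:tight}
Let $f_\beta(x)=x^\top\beta$, with $\|x_i\|_2\le1$ and $\sum_{i=1}^Nx_ix_i^\top\preceq\Lambda I$. Let $\Omega$ be closed and $1$-strongly convex. Let $\ell$ be convex and $c$-Lipschitz, with slope $c$ on $[b,\infty)$. If $\tau\le\lambda\gamma$, then for every integer $d\in[m,n]$,
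\[
\frac1m\sum_{a\in T}\PP\Big(y_a\le U_a\ \text{ and }\ R_a(\hat\beta_a)>\max\{b,Q_{k+d}(\hat\beta_a)\}+7\gamma\Big)
\le\frac{\Lambda}{\gamma^2}\left(\frac{8t^2m}{\lambda^2d}+\frac{4\epsilon}{\lambda m}\right).
\]
\end{proposition}

For the absolute loss $b=0$, and for the Huber loss $b$ is the transition point. Suppose that $c$, $\lambda$ and $\Lambda$ are of order one, as happens for normalized isotropic designs of dimension proportional to $n$. In this regime uncorrected in-sample quantiles undercover by a constant \cite{GC}, and the uniform stability bounds of \cite{Ndiaye} do not vanish.

If $m=o(n)$ and $\epsilon=o(m)$, choose $d=\lceil\sqrt{mn}\rceil$ and $\tau=\lambda\gamma$, and let $\gamma\to0$ slowly. Then the bound above and the excess error in Corollary~\ref{cor:two}(b) both vanish, and $d/n\to0$. Provided that the conformal quantile exceeds $b$, two inexact fits thus reject what $m$ exact full conformal computations reject, up to vanishing changes in level and threshold.

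\subsection{A Valid Homotopy Set}

We return to $m=1$ and to the unmodified objective $P_z$. For a strictly convex loss, fitting at a label above the true one is itself an increasing tilt of the signed residual. This suggests taking upper endpoints from knots above the candidate, and lower endpoints from knots below it.

Fix a step $s>0$ and let $z_l=s(l+V)$ for $l\in\mathbb Z$, where $V$ is uniform on $[0,1]$ and independent of the data. Let $\beta_l$ be a fit for $P_{z_l}$. Put $\mu_l=f_{\beta_l}(x_{n+1})$, and let $q_l$ be the $k_\alpha$-th smallest absolute training residual of $\beta_l$.

\begin{theorem}\label{thm:grid}
For every model class and every $s>0$, the following sets have coverage at least $1-\alpha$.
\begin{enumerate}
\item[(i)] If $\ell$ is even and strictly convex, and the $\beta_l$ are arbitrary exact minimizers:
\[
\bigcup_l\ [z_l,z_{l+1}]\cap[\mu_l-q_l,\ \mu_{l+1}+q_{l+1}].
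\]
\item[(ii)] If $\ell(r)=r^2/2$, and the $\beta_l$ are arbitrary $\epsilon$-solutions:
\[
\bigcup_l\ [z_l,z_{l+1}]\cap[\mu_{l-1}-q_{l-1}-\epsilon/s,\ \mu_{l+2}+q_{l+2}+\epsilon/s].
\]
\end{enumerate}
\end{theorem}

The formula in (i) differs from \eqref{eq:old} only in the index of the upper endpoint. The training labels are not rounded.

\paragraph{Complexity.}
With $s=\sqrt\epsilon$, computing the set (ii) on a range $[y_{\min},y_{\max}]$ takes $(y_{\max}-y_{\min})/\sqrt\epsilon+O(1)$ fits, which may be warm started. This is the complexity of \cite{NT}, now with a coverage guarantee and without convexity. As in that work, restricting the set to the range of the training labels costs at most $2/(n+1)$ in coverage.

\section{Limitations}

Our results are theoretical, and the constants are not optimized. Algorithm~\ref{alg} needs the test inputs before fitting. Validity holds for all classes, but we prove tightness only under the assumptions of Proposition~\ref{prop:tight}. A class that interpolates freely gives uninformative sets, as it does in exact full conformal prediction. For nonconvex models, a useful bound on the optimization error may be hard to certify.

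\begin{thebibliography}{99}\small
\bibitem{Amann} N. Amann. Conditional validity and a fast approximation formula of full conformal prediction sets. arXiv:2508.05272, 2025.
\bibitem{BCRT21} R. F. Barber, E. J. Cand\`es, A. Ramdas and R. J. Tibshirani. Predictive inference with the jackknife+. \emph{Annals of Statistics}, 2021.
\bibitem{BCRT23} R. F. Barber, E. J. Cand\`es, A. Ramdas and R. J. Tibshirani. Conformal prediction beyond exchangeability. \emph{Annals of Statistics}, 2023.
\bibitem{BZB} A. Bhattacharyya, B. Zhang and R. F. Barber. Approximating full conformal prediction: distribution free guarantees via the tournament correction. arXiv:2605.29200, 2026.
\bibitem{BB} M. Bian and R. F. Barber. Training-conditional coverage for distribution-free predictive inference. \emph{Electronic Journal of Statistics}, 2023.
\bibitem{CCB} W. Chen, K.-J. Chun and R. F. Barber. Discretized conformal prediction for efficient distribution-free inference. \emph{Stat}, 2018.
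\bibitem{GC} I. Gibbs and E. J. Cand\`es. Characterizing the training-conditional coverage of full conformal inference in high dimensions. arXiv:2502.20579, 2025.
\bibitem{GCC} I. Gibbs, J. J. Cherian and E. J. Cand\`es. Conformal prediction with conditional guarantees. arXiv:2305.12616, 2023.
\bibitem{KM} N. Kallus and J. McInerney. The implicit delta method. \emph{NeurIPS}, 2022.
\bibitem{LZ} K. Lee and Y. Zhang. Leave-one-out stable conformal prediction. \emph{ICLR}, 2025.
\bibitem{Lei} J. Lei. Fast exact conformalization of the lasso using piecewise linear homotopy. \emph{Biometrika}, 2019.
\bibitem{LB} R. Liang and R. F. Barber. Algorithmic stability implies training-conditional coverage for distribution-free prediction methods. \emph{Annals of Statistics}, 2025.
\bibitem{McD} C. McDiarmid. On the method of bounded differences. \emph{Surveys in Combinatorics}, 1989.
\bibitem{Ndiaye} E. Ndiaye. Stable conformal prediction sets. \emph{ICML}, 2022.
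\bibitem{NT} E. Ndiaye and I. Takeuchi. Computing full conformal prediction set with approximate homotopy. \emph{NeurIPS}, 2019.
\bibitem{NMV} I. Nouretdinov, T. Melluish and V. Vovk. Ridge regression confidence machine. \emph{ICML}, 2001.
\bibitem{RCL} D. L. Razafindrakoto, A. Celisse and J. Lacaille. Approximate full conformal prediction in an RKHS. arXiv:2601.13102, 2026.
\bibitem{Rochet} J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. \emph{Journal of Mathematical Economics}, 1987.
\bibitem{TOH} C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. \emph{COLT}, 2015.
\bibitem{VGS} V. Vovk, A. Gammerman and G. Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.
\end{thebibliography}

\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:fail}}

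(i) At the knot $z_l$, the exact solution predicts $z_l/(1+\lambda)$ at $x_{n+1}$. Its training residuals are $\lambda y_i/(1+\lambda)\in[0,\lambda]$. A retained candidate therefore lies within $\lambda$ of one of $K$ deterministic numbers. Since $y_{n+1}$ is uniform on $[0,1]$, it is retained with probability at most $2\lambda K$.

(ii) For $\lambda=1$, the optimization error at the true label is $\sum_{i=1}^{n+1}(x_i^\top\beta-y_i/2)^2$. By invariance and exchangeability, its $n+1$ terms have the same expectation. Given everything but $y_{n+1}$, the quantity $2x_{n+1}^\top\beta$ takes at most $K$ values. Any $K$-point quantizer of the uniform law on $[0,1]$ has mean squared error at least $1/(12K^2)$. Hence $\epsilon\ge(n+1)/(48K^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Permuting the sample uniformly at random does not change its law. We may therefore fix the $N$ observations, let $T$ be a uniform $m$-subset of $[N]$, and let $a$ be uniform in $T$. The bounds are then integrated over the sample.

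The function $P$ and the vectors $R(\beta)\in\R^N$ are now deterministic, and we discard the models with $P(\beta)=+\infty$. We write $\Psi_T$ for \eqref{eq:tilt} and put $v(T)=\inf\Psi_T$. For $r\in\R^N$, let $Q_k(r,T)$ be the $k$-th smallest of $(r_j)_{j\notin T}$, and let
\[
G_{k,\gamma}(r,T)=\#\{a\in T:\ r_a>Q_k(r,T)+\gamma\},\qquad \Err(r,T)=G_{k_\alpha,\gamma}(r,T)/m .
\]
We write $T-a+j$ for the set obtained by swapping $a\in T$ with $j\notin T$. A family of real objectives $(F_T)$ with finite infima has \emph{margin} $\sigma>0$ if, for every such swap and every $\beta$,
\[
R_j(\beta)\le R_a(\beta)\quad\Longrightarrow\quad F_{T-a+j}(\beta)\le F_T(\beta)-\sigma\big(R_a(\beta)-R_j(\beta)\big).
\]
By \eqref{eq:slope}, the family $(\Psi_T)$ has margin $\tau$.

\begin{lemma}\label{lem:rank}
If $(F_T)$ has margin $\sigma$, then for every integer $k\le n$,
\[
\PP\Big(\exists\beta:\ R_a(\beta)>Q_k(R(\beta),T)+\frac{F_T(\beta)-\inf F_T}{\sigma}\Big)\le1-\frac{k}{n+1}.
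\]
\end{lemma}

\begin{proof}
The case $k\le0$ is trivial. Condition on $T_0=T\setminus\{a\}$, so that $a$ is uniform among the $n+1$ indices outside $T_0$. For each of these indices put $w_i=\inf F_{T_0\cup\{i\}}$.

Suppose that the event holds for some $\beta$. At least $k$ indices $j\notin T$ have $R_j(\beta)\le Q_k(R(\beta),T)$, and each of them satisfies
\[
w_j\le F_{T-a+j}(\beta)\le F_T(\beta)-\sigma\big(R_a(\beta)-R_j(\beta)\big)<\inf F_T=w_a .
\]
Among $n+1$ numbers, at most $n+1-k$ are strictly larger than $k$ of the others.
\end{proof}

\paragraph{Proof of (a).}
Apply Lemma~\ref{lem:rank} to $(\Psi_T)$ with $k=k_\alpha$. \qed

\medskip
For the other parts, call $M(r,T)\in[0,\infty)$ a \emph{penalty} if it is $1$-Lipschitz in $r$ for the $\ell_1$ norm, and unchanged when the same permutation is applied to $r$ and $T$. Given a penalty, put
\[
\Psi'_T(\beta)=\Psi_T(\beta)+\frac\tau3M(R(\beta),T),\qquad D(T)=\inf\Psi'_T-v(T).
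\]
Fix $0<\rho\le\tau\gamma/9$. For each $T$, choose a $\rho$-solution $\beta_T$ of $\Psi'_T$, and let $r_T=R(\beta_T)$. Since $\Psi_T(\beta_T)\ge v(T)$ and $\inf\Psi'_T\le\Psi'_T(\beta)$, we have for every $\beta$
\begin{equation}\label{eq:sandwich}
\frac\tau3M(r_T,T)-\rho\ \le\ D(T)\ \le\ \cE(\beta)+\frac\tau3M(R(\beta),T).
\end{equation}

\begin{lemma}\label{lem:robust}
Let $m\le n$ and $\Delta>0$. For any penalty, the variable
$W_\Delta=\max\{\Err(r,T):\|r-r_T\|_1\le\Delta\}$ satisfies
\[
\E\,W_\Delta\le\alpha+\frac{6\Delta}{\gamma m}.
\]
\end{lemma}

\begin{proof}
In $M$, swapping $a$ and $j$ in $T$ amounts to exchanging the coordinates $r_a$ and $r_j$. This changes $M$ by at most $2|r_a-r_j|$. Hence $(\Psi'_T)$ has margin $\tau/3$.

Put $d=\lfloor3\Delta/\gamma\rfloor$ and $k=k_\alpha$. Since $3\rho/\tau\le\gamma/3$, Lemma~\ref{lem:rank} gives
\begin{equation}\label{eq:shift}
\frac1m\E\,G_{k-d,\gamma/3}(r_T,T)\le\alpha+\frac d{n+1}.
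\end{equation}
If $\|r-r_T\|_1\le\Delta$, the two vectors differ by more than $\gamma/3$ in at most $d$ coordinates. It follows that $Q_{k-d}(r_T,T)\le Q_k(r,T)+\gamma/3$. Moreover, with at most $d$ exceptions, the indices $a$ counted by $G_{k,\gamma}(r,T)$ satisfy
\[
(r_T)_a>Q_k(r,T)+2\gamma/3\ge Q_{k-d}(r_T,T)+\gamma/3 .
\]
Thus $mW_\Delta\le G_{k-d,\gamma/3}(r_T,T)+d$. With \eqref{eq:shift} and $m\le n$, we obtain $\E\,W_\Delta\le\alpha+2d/m$.
\end{proof}

\paragraph{Proof of (b).}
For $\Delta>0$, use the penalty
\[
M(r,T)=\inf_{r'\in\R^N}\big\{\|r-r'\|_1+\Delta\big(1-\Err(r',T)\big)\big\}.
\]
Taking $r'=r$ gives $M(R(\beta),T)\le\Delta(1-\Err(\beta))$. Separating the cases $\|r_T-r'\|_1\le\Delta$ and $\|r_T-r'\|_1>\Delta$ gives $M(r_T,T)\ge\Delta(1-W_\Delta)$. By \eqref{eq:sandwich}, every $\beta$ satisfies
\[
\Err(\beta)\le W_\Delta+\frac{3(\cE(\beta)+\rho)}{\tau\Delta}.
\]
We take expectations, apply Lemma~\ref{lem:robust} and let $\rho\to0$. This gives
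\[
\E\,\Err(\beta)\le\alpha+\frac{6\Delta}{\gamma m}+\frac{3\epsilon}{\tau\Delta}.
\]
The infimum over $\Delta>0$ is $\alpha+\sqrt{72\epsilon/(\tau\gamma m)}$, and $\sqrt{72}<9$. \qed

\paragraph{Proof of (c).}
Let $g$ be the smallest multiple of $1/m$ that is strictly larger than $\alpha+\zeta$. If $g>1$ there is nothing to prove. Otherwise, use as penalty the $\ell_1$ distance from $r$ to the nonempty set $\{r':\Err(r',T)\ge g\}$.

We first show that $D$ concentrates. A swap changes $\Psi_T(\beta)$ by at most $B$. By \eqref{eq:slope} we have $\tau|R_a(\beta)-R_j(\beta)|\le B$, so a swap changes $\Psi'_T(\beta)$ by at most $5B/3$. It therefore changes $D(T)$ by at most $3B$.

Reveal the elements of $T$ one at a time. Two possible values of the next element can be coupled by transposing them, and the resulting sets are equal or differ by one swap. Each increment of the Doob martingale of $D$ thus has conditional range at most $3B$. The Azuma--Hoeffding inequality \cite{McD} gives, for $u\ge0$ and either sign,
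\begin{equation}\label{eq:conc}
\PP\big(\pm(D-\E D)\ge u\big)\le\exp\Big(-\frac{2u^2}{9B^2m}\Big).
\end{equation}

Now suppose that, with probability larger than $\delta$, some $\epsilon$-solution has $\Err\ge g$. Such a solution has zero penalty, so $\PP(D\le\epsilon)>\delta$ by \eqref{eq:sandwich}. The lower tail in \eqref{eq:conc} then forces $\E D\le\epsilon+3B\sqrt{m\log(1/\delta)/2}$. By the upper tail, with probability at least $1-1/m$,
\[
D\le\epsilon+3B\sqrt{m/2}\,\Big(\sqrt{\log(1/\delta)}+\sqrt{\log m}\Big)\le\epsilon+3B\sqrt{m\log(m/\delta)}=:H .
\]
On this event, \eqref{eq:sandwich} gives $M(r_T,T)<\Delta:=3(H+2\rho)/\tau$, and hence $W_\Delta\ge g$. By Lemma~\ref{lem:robust},
\[
g-\frac1m\le g\Big(1-\frac1m\Big)\le\E\,W_\Delta\le\alpha+\frac{18(H+2\rho)}{\tau\gamma m}.
\]
Letting $\rho\to0$ yields $g\le\alpha+\zeta$, a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:tight}}

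Fix $a\in T$ and put
\[
\xi=t\Big(\sum_{i\in T\setminus\{a\}}x_i-\frac mN\sum_{i=1}^Nx_i\Big).
\]
This vector is symmetric in the observations indexed by $[n]\cup\{a\}$. The variance formula for sampling without replacement gives $\E\|\xi+tx_a\|_2^2\le t^2m$, so $\E\|\xi\|_2^2\le4t^2m$.

Let $\tilde\beta$, $\beta^c$ and $\beta^*$ minimize $P_{\mathrm{tr}}(\beta)-\xi^\top\beta$ plus, respectively, $\ell(R_a(\beta))$, $cR_a(\beta)$ and $tR_a(\beta)$. Then $\beta^*$ minimizes $\Psi^+$ and does not depend on $a$. By $\lambda$-strong convexity,
\[
\|\tilde\beta-\hat\beta_a\|_2\le\frac{\|\xi\|_2}{\lambda},\qquad
\|\beta^c-\beta^*\|_2\le\frac\tau\lambda\le\gamma,\qquad
\|\beta^+-\beta^*\|_2^2\le\frac{2\epsilon}\lambda .
\]
Define the exceptional sets
\[
I=\{i\in[n]\cup\{a\}:|x_i^\top(\tilde\beta-\hat\beta_a)|>\gamma\},\qquad
J=\{i\in[N]:|x_i^\top(\beta^+-\beta^*)|>\gamma\}.
\]
The bound on the design gives $\E|I|\le4\Lambda t^2m/(\lambda\gamma)^2$ and $|J|\le2\Lambda\epsilon/(\lambda\gamma^2)$.

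Both $\tilde\beta$ and $\hat\beta_a$ are symmetric in the observations indexed by $[n]\cup\{a\}$, so $\PP(a\in I)=\E|I|/(n+1)$. The set $J$ does not depend on $a$, so the average of $\PP(a\in J)$ over $a\in T$ is at most $\E|J|/m$. By Markov's inequality, $\PP(|I|+|J|>d)\le(\E|I|+\E|J|)/d$. Since $m\le d\le n$, the averaged probabilities of these three events sum to at most $2\E|I|/d+2\E|J|/m$, which is at most the stated bound.

It remains to show that the event in the proposition cannot occur outside these three events. Suppose that $R_a(\hat\beta_a)>b+\gamma$. Since $a\notin I$, we have $R_a(\tilde\beta)>b$. Near $\tilde\beta$, the objectives defining $\tilde\beta$ and $\beta^c$ then differ by a constant, so $\tilde\beta=\beta^c$ by strong convexity.

Consequently $|R_i(\beta^+)-R_i(\hat\beta_a)|\le3\gamma$ for $i=a$ and for all but $d$ training indices. In particular, $Q_k(\beta^+)\le Q_{k+d}(\hat\beta_a)+3\gamma$. If also $y_a\le U_a$, that is, $R_a(\beta^+)\le Q_k(\beta^+)+\gamma$, then $R_a(\hat\beta_a)\le Q_{k+d}(\hat\beta_a)+7\gamma$. \qed

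\subsection{Proof of Theorem~\ref{thm:grid}}

Write $N=n+1$, $y=y_N$, $P=P_y$ and $R_i=y_i-f_\beta(x_i)$. For $u>0$, the function $\phi_u(r)=\ell(r+u)-\ell(r)$ is strictly increasing. Since $\ell$ is even,
\[
P_{y\pm u}(\beta)=P(\beta)+\phi_u\big(\pm R_N(\beta)\big).
\]
For $i\in[N]$, define
\[
v_i^\pm(u)=\inf_\beta\big\{P(\beta)+\phi_u(\pm R_i(\beta))\big\},\qquad w_i(u)=\max\{v_i^+(u),v_i^-(u)\}.
\]
For fixed $u$, the $w_i(u)$ are finite and exchangeable. So the event $A(u)$ that $w_N(u)$ is strictly larger than at least $k_\alpha$ of the others has probability at most $\alpha$. The events
\[
A^\pm(u)=A(u)\cap\{v_N^\pm(u)>v_N^\mp(u)\}
\]
are disjoint, hence $\PP(A^+(u))+\PP(A^-(u))\le\alpha$.

Almost surely, $y\in(z_l,z_{l+1})$ for some $l$. Let $y+u^+$ and $y-u^-$ be the knots that supply the upper and lower endpoints for this cell. Because the grid is randomly shifted, each of $u^+$ and $u^-$ is independent of the data. Both are uniform on the same interval $S$, where $S=(0,s)$ in case (i) and $S=(s,2s)$ in case (ii).

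Suppose that $y$ exceeds the upper endpoint. Let $u=u^+$, and let $\beta$ and $q\ge0$ be the fit and the quantile at the knot $y+u$. We claim that
\begin{equation}\label{eq:gridkey}
P(\beta)+\phi_u(q)<v_N^+(u).
\end{equation}
In case (i), this holds because $R_N(\beta)>q$ and $\beta$ attains $v_N^+(u)$. In case (ii), we have $R_N(\beta)>q+\epsilon/s$, and $\phi_u$ has slope $u>s$. Hence the left side is less than $P(\beta)+\phi_u(R_N(\beta))-\epsilon\le v_N^+(u)$.

At least $k_\alpha$ training indices $j$ have $|R_j(\beta)|\le q$. For each of them, $w_j(u)$ is at most the left side of \eqref{eq:gridkey}. The same is true of $v_N^-(u)$, since $-R_N(\beta)<q$. Thus $A^+(u^+)$ occurs. Symmetrically, $A^-(u^-)$ occurs if $y$ is below the lower endpoint. The probability of missing $y$ is therefore at most
\[
\frac1s\int_S\Big(\PP\big(A^+(u)\big)+\PP\big(A^-(u)\big)\Big)\,du\le\alpha .
\]
\qed

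\end{document}
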